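# Task Space Safety of Euler-Lagrange Systems with an Unknown Jacobian: The Exponential Cost of Redundancy under Sampling, Speed Limits and Velocity Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu keep an Euler-Lagrange (EL) system safe in task space with almost no knowledge of its dynamics, but with its exact Jacobian. This paper studies the cost of giving up the Jacobian as well. The controller is deterministic. It reads only the $n$ joint velocities, with bounded error, and samples of the $k$ task variables, with period $T$. It must keep the measured speed below $V$. Let $r=n-k$, and let $\rho\in(0,1)$ be the ratio of the velocity uncertainty to $V$. For $r\ge1$, every such controller needs an initial clearance of at least $\rho VT(1-\rho^2)^{1-r/2}/(14r)$, even with known dynamics and unlimited torque. For constant or sufficiently slowly varying Jacobians with known positive singular value bounds, we construct bounded-torque controllers whose clearance is polynomial in $n$ for each fixed $r$ and $\rho$. Up to polynomial prefactors, they attain the exponent of the lower bound when $k=o(r)$. For arbitrary $k$, they attain it within a factor that tends to one as $\rho\to0$.

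## I. Introduction

Safe control of robots has come to require less and less model information. Control barrier function (CBF) designs can work mainly at the kinematic level [2], [3], and funnel techniques give model-free guarantees for higher-order systems [4] and for EL systems without velocity measurements [5]. Wang and Xu [1] handle disturbances and velocity errors when the only known dynamic parameter is an upper bound on the inertia. They let a proxy subsystem generate a safe velocity and track it using a barrier Lyapunov function (BLF). Their task space proxy, however, uses the exact Jacobian. We ask whether this remaining model can be removed.

Uncertain kinematics are commonly treated by parametric adaptation [6], [7], which does not quantify the worst-case transient under adversarial velocity errors. Ho et al. [8] bound the mistakes of an online robust controller through a competitive ratio for chasing consistent models or a packing number of the parameter set. For our problem the consistent sets are nonconvex and the packing number is exponential in $nk$. Exponential lower bounds are known for worst-case identification [9] and black-box control [10]. For square input matrices, Chen et al. [11] tolerate a relative model error of order $n^{-1/2}$ with $O(n)$ probes, or a constant one with exponentially many. These works use different uncertainty models and do not isolate the effect of redundancy.

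In this work, we bound the distance from the unsafe region at which a robot must start. Let the singular values of the Jacobian lie in $[1,\kappa]$. For the deterministic, speed-limited, sampled controllers described above, the results are as follows.

1. For $r\ge1$, the clearance must be at least $\rho VT(1-\rho^2)^{1-r/2}/(14r)$, even for a half-space constraint and a constant Jacobian.
2. For constant or sufficiently slowly varying Jacobians, clearance $e^EVT$ suffices, up to a factor polynomial in $n$, $\kappa$ and $1/(1-\rho)$. One may take $E=\frac{n-1}{2}\ln\frac1{1-\rho^2}$, which matches the lower exponent when $k=o(r)$.
3. Under the same assumptions, $E$ can be made independent of $k$. One may take $E=20r^3/(1-\rho)^2$ for every $\rho<1$, and $E=(\frac12+O(\sqrt{\rho\ln(1/\rho)}))r\rho^2$ for $\rho\le1/10$. The constant $\frac12$ is optimal.
4. For $r=0$ and such Jacobians, an explicit rank-one update gives a clearance linear in $n$.

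The third result is the main one. It shows that the exponential cost comes from redundancy alone, although identifying the Jacobian takes exponentially many probes even when $r=0$.

Our sensing model differs from that of [1]: the task variable is sampled, and joint positions are available only by integrating the measured velocity. The lower bound also holds with exact joint positions and velocities if the obstacle can drift. With exact positions and a static obstacle, holding the joints in place is safe, and the question does not arise.

Section II states the problem, Section III proves the lower bound, and Section IV constructs the controllers. Section V gives an example and Section VI concludes.

## II. Preliminaries and Problem Statement

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $S^m$ for the unit sphere of $\mathbb R^{m+1}$, $P_W$ for the orthogonal projection onto $W$, and $x_+=\max\{x,0\}$. The symbol $c_0$ denotes an absolute constant that may change between occurrences.

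### A. Geometric and Gaussian Facts

**Lemma 1.** If $u$ is uniform on $S^m$ and $0\le\sigma<1$, then
$$\frac{(1-\sigma^2)^{m/2}}{m+1}\le \Pr(|u_1|>\sigma)\le(1-\sigma^2)^{m/2}.$$

*Proof.* The case $m=0$ is trivial. For $m\ge1$, the density of $1-u_1^2$ is proportional to $x^{m/2-1}(1-x)^{-1/2}$. The second factor is increasing, so the distribution function is at most $x^{m/2}$. For the lower bound, each of the two caps projects onto an $m$-ball of radius $\sqrt{1-\sigma^2}$, and the area of $S^m$ is at most $2(m+1)$ times the volume of the unit $m$-ball. ∎

We also use the following standard facts [12]–[14].

- **(F1)** Every continuous odd map $S^{k-1}\to\mathbb R^{k-1}$ has a zero (Borsuk–Ulam).
- **(F2)** For $0<\epsilon\le b$, a subset of a ball of radius $b$ in an $m$-dimensional normed space contains an $\epsilon$-net of itself with at most $(3b/\epsilon)^m$ points.
- **(F3)** If $X,Y$ are centered Gaussian vectors with unit variances and $\mathbb EX_iX_j\le\mathbb EY_iY_j$ for all $i,j$, then $\Pr(\max X_i\le b)\le\Pr(\max Y_i\le b)$ (Slepian).
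- **(F4)** An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+3$, except with probability at most $e^{-9/2}$.
- **(F5)** For $x\ge0$, the standard Gaussian tail $\Psi$ satisfies $e^{-x^2/2}/(\sqrt{2\pi}(1+x))\le\Psi(x)\le e^{-x^2/2}$.

### B. Euler-Lagrange Systems

Consider
$$\dot q=\omega,\qquad M(q)\dot\omega+C(q,\omega)\omega+G(q)=\tau+\tau_d,\qquad p=f(q)+z(t),\tag{1}$$
where $q\in\mathbb R^n$, $p\in\mathbb R^k$ and $1\le k\le n$. The measured velocity is $\hat\omega=\omega-\xi$. The term $z$ represents motion of the base relative to the obstacle, and is zero in [1]. We take $q(0)=0$, $p(0)=0$ and $\hat\omega(0)=0$.

**Assumption 1.** $M,C,G$ are locally Lipschitz, $M$ is symmetric, and
$$0\prec\lambda_1I\preceq M\preceq\lambda_2I,\qquad \|C(q,\omega)\|\le\zeta_c\|\omega\|,\qquad\|G\|\le\zeta_g.$$

**Assumption 2.** $\tau_d$ is measurable, $\xi$ and $z$ are Lipschitz, and
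$$\|\tau_d\|\le D_0,\qquad\|\xi\|\le D_1,\qquad\|\dot\xi\|\le D_2,\qquad\|\dot z\|\le D_3.$$

**Assumption 3.** The Jacobian $J=\partial f/\partial q$ is $\ell$-Lipschitz. It takes values in the set $\mathcal M_\kappa$ of $k\times n$ matrices whose $k$ singular values lie in $[1,\kappa]$.

A *plant* is a choice of $M,C,G,f,\tau_d,\xi,z$ satisfying these assumptions. The constants $\lambda_2,D_1,D_3,\kappa,\ell$ are known. As in [1], the constants $\lambda_1,\zeta_c,\zeta_g,D_0,D_2$ are unknown and arbitrary.

We use the inner loop of Wang and Xu unchanged.

**Lemma 2** ([1, Theorem 1] and its proof). Suppose Assumptions 1 and 2 hold, and let $L>0$. Let $\dot\eta=\upsilon$ and $\eta(0)=\hat\omega(0)$, where $\upsilon$ is piecewise continuous and $\eta,\upsilon$ are bounded. The adaptive BLF controller of [1], which uses only $\hat\omega,\eta,\upsilon,\lambda_2,D_1,L$, yields a unique global solution with bounded torque and $\|\hat\omega(t)-\eta(t)\|<L$ for all $t\ge0$.

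Global existence and bounded torque follow because the Lyapunov function in that proof is bounded. This bounds the adaptive gains and keeps the tracking error away from $L$.

### C. Problem Statement

Fix a sampling period $T>0$ and a speed limit $V>0$, and put
$$r=n-k,\qquad \rho=(D_1+D_3)/V.$$
We assume $0<\rho<1$. A *controller* is a deterministic causal rule that computes $\tau(t)$ from $\hat\omega|_{[0,t]}$ and the samples $p(jT)$ with $jT\le t$. It is *admissible* if, for every plant, the closed loop has a unique solution on every interval $[0,t]$ and satisfies $\|\hat\omega\|\le V$. Torque, memory and computation are unrestricted.

**Problem 1.** Estimate the following clearances:

- $R_H$, the infimum of all $R$ for which some admissible controller ensures $p_1(t)\ge-R$ for all plants and all $t\ge0$;
- $R_B$, the same infimum for the requirement $\|p(t)\|\le R$.

Clearly $R_H\le R_B$. A lower bound on $R_H$ applies to a single flat wall. An upper bound on $R_B$ gives safety for any safe set $\mathcal C_p$ that contains a large enough ball around $p(0)$.

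## III. A Lower Bound on the Clearance

The proof hides the one joint direction that moves the robot away from the wall. Hiding a direction by concentration of measure is a familiar device in oracle lower bounds; see, e.g., [15].

**Theorem 1.** If $r\ge1$, then for all $\kappa\ge1$ and $\ell\ge0$,
$$R_H\ge\frac{\rho VT}{14r}\,(1-\rho^2)^{1-r/2}.\tag{2}$$
The bound holds even if the plants are restricted to $M=\lambda_2I$, $C=0$, $G=0$ and constant Jacobians with orthonormal rows.

*Proof.* Put $D=\rho V$, $\epsilon=(1-\rho^2)/(4r)$ and $\sigma=(1-2\epsilon)\rho$. Split joint vectors as $q=(q',q'')\in\mathbb R^{r+1}\times\mathbb R^{k-1}$. For $u\in S^r$ and a Lipschitz scalar signal $s$ with $|s|\le D$, consider the plant with $M=\lambda_2I$, $C=0$, $G=0$ and
$$f(q)=(u^\top q',q''),\quad \xi=\frac{D_1}{D}(su,0),\quad \dot z=\frac{D_3}{D}(s,0),\quad\tau_d=\lambda_2\dot\xi.$$
It satisfies
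$$\lambda_2\dot{\hat\omega}=\tau,\qquad\dot p=(u^\top\hat\omega'+s,\ \hat\omega'').\tag{3}$$
Fix an admissible controller. By (3), the signal $\hat\omega$ on $[0,(j+1)T]$ depends on $(u,s)$ only through $p(0),\dots,p(jT)$.

Let $\psi$ be the trapezoid on $[0,1]$ that vanishes at both endpoints and equals $1/(1-\epsilon)$ on $[\epsilon,1-\epsilon]$. Its integral is one. We construct sets $S^r=U_0\supset U_1\supset\cdots$ and, for $u\in U_j$, signals $s_u$ on $[0,jT]$. The induction hypothesis is that all plants $(u,s_u)$ with $u\in U_j$ produce the same samples up to time $jT$, and that $p_1(jT)=-j\epsilon DT$.

Suppose this holds and $U_j\ne\emptyset$. These plants share the same $\hat\omega$ on $[0,(j+1)T]$, however $s_u$ is continued. Let $v_j$ be the mean of $\hat\omega'$ over $[jT,(j+1)T]$, so that $\|v_j\|\le V$. Define
$$U_{j+1}=\{u\in U_j:|u^\top v_j|\le\sigma V\},$$
and, for $u\in U_{j+1}$, continue $s_u$ over this interval by
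$$s_u(t)=-(\epsilon D+u^\top v_j)\,\psi(t/T-j).$$
Since $\epsilon D+\sigma V=(1-\epsilon)D$, we have $|s_u|\le D$. By (3), $p_1$ decreases by exactly $\epsilon DT$, and the other components of $p$ do not depend on $u$. This completes the induction.

By Lemma 1, each step removes at most a fraction $(1-\sigma^2)^{r/2}$ of the sphere. Hence $U_N\ne\emptyset$ for
$$N=\lceil(1-\sigma^2)^{-r/2}\rceil-1\ge\tfrac12(1-\sigma^2)^{-r/2}.$$
Choose $u\in U_N$ and extend $s_u$ by zero. This plant reaches $p_1=-N\epsilon DT$. Finally,
$$1-\sigma^2\le1-\rho^2+4\epsilon=(1-\rho^2)(1+1/r),$$
so $N\ge(1-\rho^2)^{-r/2}/(2\sqrt e)$. Since $8\sqrt e<14$, (2) follows. ∎

**Remark 1.** If $D_3=0$, the wall is static and the obstruction comes from the velocity error and disturbance allowed in [1]. The construction needs only $D_2=D_1/(\epsilon T)$ and $D_0=\lambda_2D_2$, whatever torque is applied. If $D_1=0$, then $\xi=\tau_d=0$, and (2) holds for a controller that knows $q$, $\omega$ and the dynamics exactly. If $\rho>1$, the choice $s\equiv-D$ defeats every finite clearance.

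## IV. Task Space Safe Control Without the Jacobian

### A. Method Overview

We retain the decomposition of [1], but choose the proxy velocity by playing a game. For $J\in\mathcal M_\kappa$, define
$$\Delta_J(\mu,y)=\min\{\|\zeta\|:y=J(\mu+\zeta)\}=\|J^\dagger(J\mu-y)\|.$$
This is a seminorm in $(\mu,y)$. Note that $\|J^\dagger\|\le1$.

In the *probing game* $(\mathcal J,\beta)$, a matrix $J^*\in\mathcal J\subset\mathcal M_\kappa$ is hidden. In each round the player receives a unit vector $a\in\mathbb R^k$, chooses a unit vector $\mu\in\mathbb R^n$, and receives a reply $y$ with $\Delta_{J^*}(\mu,y)\le\beta$. The round is a *mistake* if $a^\top y\le0$. The design splits into two tasks.

**Task 1.** Turn a strategy that makes few mistakes into a safe controller.

**Task 2.** Find a strategy that makes few mistakes.

Throughout this section,
$$0<\epsilon<(1-\rho)/9,\qquad\beta=\rho+8\epsilon.\tag{4}$$

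### B. From Mistake Bounds to Safety

Suppose a strategy makes at most $N$ mistakes in every play. Group the sampling intervals into epochs of $N_e=\lceil5\kappa N/\epsilon\rceil$ intervals, and restart the strategy at the beginning of each epoch. With $x_j=p(jT)/(VT)$, the controller acts on $[jT,(j+1)T]$ as follows.

1. Give the strategy $a_j=-x_j/\|x_j\|$, or a fixed unit vector if $x_j=0$, and obtain $\mu_j$.
2. Move $\eta$ linearly to $(1-\epsilon)V\mu_j$ in time $\epsilon T$, then hold it constant. Initially $\eta(0)=0$.
3. Track $\eta$ using Lemma 2 with $L=\epsilon V$.
4. Give the strategy the reply $y_j=x_{j+1}-x_j-\epsilon a_j$.

**Theorem 2.** Let $\mathcal J\subset\mathcal M_\kappa$ be an $\epsilon$-net of $\mathcal M_\kappa$ in operator norm. Suppose a strategy for $(\mathcal J,\beta)$ makes at most $N$ mistakes, where $N\ge5\kappa/\epsilon$. Put $R=5\kappa NVT$. If $\ell R\le\epsilon^2/4$, then the controller above is admissible. For every plant its torque is bounded and $\|p(t)\|\le R$ for all $t\ge0$.

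*Proof.* We have $\|\eta\|\le(1-\epsilon)V$ and $\|\dot\eta\|\le2V/(\epsilon T)$. Lemma 2 gives admissibility and bounded torque. Moreover, $\|\omega\|\le2V$ and $\|\dot p\|\le\kappa(V+D_1)+D_3\le2\kappa V$.

We first show that the replies in an epoch are legal. During the epoch, $q$ moves by at most $2VTN_e\le4R/\epsilon$, so $J(q)$ stays within $\epsilon$ of its initial value. Hence some $J^*\in\mathcal J$ satisfies $\|J(q(t))-J^*\|\le2\epsilon$ throughout the epoch. Write
$$\dot p=J^*(\hat\omega+w),\qquad w=\xi+(J^*)^\dagger\big((J(q)-J^*)\omega+\dot z\big),$$
so that $\|w\|\le(\rho+4\epsilon)V$. The mean of $\hat\omega/V$ over interval $j$ is within $3\epsilon$ of $\mu_j$, because the reduced amplitude, the ramp and the tracking error each contribute at most $\epsilon$. Therefore $\Delta_{J^*}(\mu_j,x_{j+1}-x_j)\le\rho+7\epsilon$ and $\Delta_{J^*}(\mu_j,y_j)\le\beta$. Each epoch thus contains at most $N$ mistakes.

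Put $X=4\kappa^2/\epsilon$. If round $j$ is not a mistake and $\|x_j\|\ge X$, then
$$\|x_{j+1}\|^2\le\|x_j\|^2-2\epsilon\|x_j\|+4\kappa^2\le(\|x_j\|-\epsilon/2)^2.$$
Consequently, $b_j=(\|x_j\|-X-2\kappa)_+$ satisfies $b_{j+1}\le b_j+2\kappa$ after a mistake, and $b_{j+1}\le(b_j-\epsilon/2)_+$ otherwise.

We claim that $b_j\le2\kappa N$ at the start of every epoch. This holds initially. If $b_j$ vanishes at some index of an epoch, its value at the end is at most $2\kappa N$. Otherwise, at least $N_e-N\ge4\kappa N/\epsilon$ rounds each decrease it by at least $\epsilon/2$, which offsets all the mistakes. The claim follows.

Thus $b_j\le4\kappa N$ for all $j$. Including the motion between samples,
$$\|p(t)\|/(VT)\le X+4\kappa+4\kappa N\le5\kappa^2/\epsilon+4\kappa N\le5\kappa N.\qquad∎$$

**Remark 2.** If $J$ is constant and known, the choice $\mu=J^\top a/\|J^\top a\|$ never makes a mistake. The proof then gives clearance $25\kappa^2VT/\epsilon$, independently of $n$ and $r$. The growth in (2) is therefore caused by the missing Jacobian.

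### C. An Explicit Strategy Without Redundancy

For $r=0$, Task 2 can be solved by adapting the perceptron argument [16].

**Proposition 1.** Let $k=n$. Start with the $n\times n$ matrix $H=0$. In each round choose a unit $\mu$ such that $H^\top\mu$ is a nonnegative multiple of $a$. After a mistake, replace $H$ by $H+\mu y^\top$. This strategy makes at most $4n\kappa^2/(1-\beta)^2$ mistakes in the game $(\mathcal M_\kappa,\beta)$.

*Proof.* A suitable $\mu$ is a unit null vector of $H^\top$ if $H$ is singular, and the normalization of $H^{-\top}a$ otherwise. At a mistake,
$$\mu^\top(J^*)^{-1}y\ge1-\beta,\qquad\mu^\top Hy\le0,\qquad\|y\|\le2\kappa.$$
After $m$ mistakes, $\langle(J^*)^{-1},H\rangle_F\ge m(1-\beta)$ and $\|H\|_F^2\le4\kappa^2m$. Since $\|(J^*)^{-1}\|_F\le\sqrt n$, the Cauchy–Schwarz inequality gives the bound. ∎

With $\epsilon=(1-\rho)/10$, Theorem 2 yields the clearance
$$R=500\,n\kappa^3VT/(1-\rho)^2,\qquad\text{provided }\ell R\le(1-\rho)^2/400.\tag{5}$$

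### D. Strategies for Redundant Systems

For general $r$, we follow the principle of the halving algorithm [17]. Let $\mathcal J$ be an $\epsilon$-net with at most $(3\kappa/\epsilon)^{nk}$ elements. Maintain the set $\mathcal V$ of those $J\in\mathcal J$ that satisfy $\Delta_J(\mu,y)\le\beta$ in all past rounds. It always contains $J^*$.

Call $\theta>0$ an *elimination rate* if, for every finite nonempty $\mathcal V\subset\mathcal M_\kappa$ and every unit $a$, there is a unit $\mu$ such that each $y$ with $a^\top y\le0$ has $\Delta_J(\mu,y)>\beta$ for at least a fraction $\theta$ of $\mathcal V$. A player who uses these probes shrinks $\mathcal V$ by a factor $1-\theta$ at each mistake. The number of mistakes is then at most
$$\theta^{-1}nk\ln(3\kappa/\epsilon).\tag{6}$$

A first elimination rate is
$$\theta=(1-\beta^2)^{(n-1)/2}/(2n).\tag{7}$$
Indeed, by Lemma 1 and averaging, some $\mu$ satisfies $a^\top J\mu>\beta\|J^\top a\|$ for at least this fraction of $\mathcal V$. For each such $J$, the inequality $\Delta_J(\mu,y)\le\beta$ forces $a^\top y>0$.

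To replace $n$ by $r$, we use a property of the row spaces alone.

**Definition 1.** A number $\delta\in(0,1]$ is a *visibility bound* for $(r,\alpha)$ if the following holds for every $k\ge1$. For every finitely supported probability measure $\pi$ on the $k$-dimensional subspaces $W$ of $\mathbb R^{k+r}$, there is a $k$-dimensional subspace $F$ such that
$$\pi\{W:\|P_W\mu\|>\alpha\}\ge\delta\quad\text{for every unit }\mu\in F.$$

The next proof applies (F1) to a best approximation map, as in the Krein–Krasnosel'skii–Milman theorem [18].

**Proposition 2.** If $\delta$ is a visibility bound for $(r,\beta+\epsilon)$, then $\theta=\epsilon\delta/(5\kappa)$ is an elimination rate.

*Proof.* Suppose the conclusion fails for $\mathcal V$ and $a$. Define the convex even function
$$\Phi(\mu,y)=\frac1{|\mathcal V|}\sum_{J\in\mathcal V}(\Delta_J(\mu,y)-\beta)_+.$$
For each unit $\mu$, some $y$ with $a^\top y\le0$ eliminates less than a fraction $\theta$ of $\mathcal V$. At least one candidate survives, so $\|y\|\le2\kappa$. Every $\Delta_J(\mu,y)$ is then at most $3\kappa$, and $\Phi(\mu,y)\le3\kappa\theta$.

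Applying this to $-\mu$ and changing signs gives another vector with the same two bounds and with $a^\top y\ge0$. A convex combination of the two lies in $a^\perp$ and still obeys both bounds. Hence the minimum defining
$$Y(\mu)=\arg\min_{y\in a^\perp}\Big\{\Phi(\mu,y)+\frac{\theta}{4\kappa}\|y\|^2\Big\}$$
is at most $4\kappa\theta$. The objective is continuous and strongly convex in $y$, so $Y$ is well defined and continuous. It is odd because $\Phi$ is even.

Apply Definition 1 to the row space of a uniformly chosen $J\in\mathcal V$, and obtain $F$. Since $\dim a^\perp=k-1$, (F1) gives a unit $\mu\in F$ with $Y(\mu)=0$. Thus $\Phi(\mu,0)\le4\kappa\theta$. But $\Delta_J(\mu,0)=\|P_W\mu\|$, where $W$ is the row space of $J$, so $\Phi(\mu,0)\ge\epsilon\delta=5\kappa\theta$. This is a contradiction. ∎

It remains to find visibility bounds. Part (i) below makes a random subspace avoid a set by Gaussian comparison, in the spirit of Gordon [19]. Part (ii) trades entropy for small covariance, in the spirit of Eldan [20].

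**Theorem 3.** The following are visibility bounds for $(r,\alpha)$.

(i) For $0<\alpha\le1/5$,
$$\delta^{-1}=c_0(r+1)^2\exp\Big[\Big(\tfrac12+c_0\sqrt{\alpha\ln(1/\alpha)}\Big)r\alpha^2\Big].$$

(ii) For $0<\alpha<1$,
$$\delta^{-1}=4\exp\big[4r(r+1)^2/(1-\alpha^2)^2\big].$$

*Proof of (i).* Suppose that $\delta\le1/(4r+4)$ is not a visibility bound. Then, for some $k$ and $\pi$, the set
$$B=\{\mu\in S^{n-1}:\pi(\|P_W\mu\|>\alpha)<\delta\},\qquad n=k+r,$$
meets every $k$-dimensional subspace. We derive an upper bound on $\delta^{-1}$ of the stated form. Enlarging $c_0$ then proves (i).

*Step 1: reduction to dimension close to $r$.* Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $\bar P=\mathbb E_\pi P_W$. They lie in $[0,1]$ and satisfy $\sum_i(1-\nu_i)=r$. Every $\mu\in B$ has $\mu^\top\bar P\mu\le\alpha^2+\delta$. Since $B$ meets the span of the last $k$ eigenvectors, $\nu_{r+1}\le\alpha^2+\delta$.

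Also $(r+1)(1-\nu_{r+1})\le r$, so $\alpha^2+\delta\ge1/(r+1)\ge4\delta$. In particular, $\alpha^2+\delta\le2\alpha^2$.

Let $U$ be the span of the eigenvectors with $\nu_i\le1/2$, and write $\dim U=r+d$. Then $d\ge1$ and
$$d/2\le\sum_{i>r}(1-\nu_i)=\sum_{i\le r}\nu_i\le2r\alpha^2.$$
Together with $\mu^\top\bar P\mu\le2\alpha^2$, this gives
$$1\le d\le4r\alpha^2,\qquad\|P_{U^\perp}\mu\|^2\le4\alpha^2\quad(\mu\in B).\tag{8}$$
Let $B'=\{P_U\mu/\|P_U\mu\|:\mu\in B\}$. It meets every $d$-dimensional subspace $F'$ of $U$, because $F'\oplus U^\perp$ has dimension $k$.

For each $W$, choose $\mu_W\in B\cap W$, and let $v_W\in B'$ be its normalized projection onto $U$. Put
$$\bar\alpha=\frac{\alpha+4\alpha^2}{1-4\alpha^2},\qquad\text{so that}\quad\alpha\le\bar\alpha\le\alpha(1+6\alpha)<\tfrac12.$$
Since $|\mu^\top\mu_W|\le\|P_W\mu\|$, (8) implies
$$\pi(|v^\top v_W|>\bar\alpha)<\delta\quad\text{for every }v\in B'.\tag{9}$$

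*Step 2: a nearly orthogonal sample.* Let $m=\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$. Draw independent copies $v_1,\dots,v_m$ of $v_W$, and an independent standard Gaussian matrix $A:\mathbb R^d\to U$. Consider the event
$$\mathcal E=\{\exists x\in S^{d-1}:\ v_i^\top Ax\le\bar\alpha\|A\|\text{ for all }i\}.$$
Almost surely $A$ is injective, so its range meets $B'$. Conditioning on $A$ and applying (9) gives $\Pr(\mathcal E)\ge1-m\delta\ge3/4$.

Call $i$ *bad* if $|v_i^\top v_j|>\bar\alpha$ for some $j\ne i$. By (9), each index is bad with probability at most $1/4$. By Markov's inequality, at least half of the indices are good with probability at least $1/2$. We may therefore fix $v_1,\dots,v_m$ so that the set $I$ of good indices has $|I|\ge m/2$ and $\Pr_A(\mathcal E)\ge1/4$.

*Step 3: Gaussian comparison.* Put
$$K=\sqrt{r+d}+\sqrt d+3,\qquad\Lambda=d\ln(3/\bar\alpha^2)+3,$$
$$b=(\bar\alpha+\bar\alpha^2)K,\qquad b'=\frac{b+\sqrt{2\bar\alpha\Lambda}}{\sqrt{1-\bar\alpha}}.$$
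By (F2), $S^{d-1}$ has an $\bar\alpha^2$-net of size at most $e^{\Lambda-3}$. If $\mathcal E$ occurs and $\|A\|\le K$, some net point $x$ satisfies $\max_{i\in I}v_i^\top Ax\le b$.

For fixed $x$, the variables $v_i^\top Ax$, $i\in I$, are standard Gaussians with correlations at most $\bar\alpha$. Compare them with $\sqrt{\bar\alpha}\,g_0+\sqrt{1-\bar\alpha}\,g_i$, where the $g_i$ are independent standard Gaussians. Using (F3), and separating the case $g_0<-\sqrt{2\Lambda}$, we obtain
$$\Pr\Big(\max_{i\in I}v_i^\top Ax\le b\Big)\le e^{-\Lambda}+e^{-m\Psi(b')/2}.$$
A union bound and (F4) give
$$\tfrac14\le e^{-9/2}+e^{-3}+e^{-3}e^{\Lambda-m\Psi(b')/2}.$$
As $e^{-9/2}+2e^{-3}<1/4$, we must have $m\Psi(b')\le2\Lambda$. Thus $\delta^{-1}\le16\Lambda/\Psi(b')$.

Finally, (8) gives $K\le\sqrt r(1+c_0\alpha)$ and $\Lambda\le c_0r\alpha^2\ln(1/\alpha)$. Therefore
$$b'\le\alpha\sqrt r\,\big(1+c_0\sqrt{\alpha\ln(1/\alpha)}\big),$$
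and (F5) gives the required bound on $\delta^{-1}$.

*Proof of (ii).* Put $Q=I-P_W$, $\gamma=1-\alpha^2$ and $\vartheta=\gamma^2/(2(r+1)^2)$. Among probability measures on the support of $\pi$, let $\pi'$ maximize
$$\|\mathbb E_{\pi'}Q\|_F^2-\vartheta\,\mathrm{KL}(\pi'\|\pi),$$
where $\mathrm{KL}$ is relative entropy. The maximum is nonnegative and $\|Q\|_F^2=r$, so $\mathrm{KL}(\pi'\|\pi)\le r/\vartheta$. The maximizer has full support, since $-x\ln x$ has infinite slope at zero.

For any function $g$ with $\mathbb E_{\pi'}g=0$, the second derivative along $(1+sg)\pi'$ at $s=0$ is nonpositive. That is,
$$2\|\mathbb E_{\pi'}[gQ]\|_F^2\le\vartheta\,\mathbb E_{\pi'}g^2.$$
Let $\bar Q=\mathbb E_{\pi'}Q$, and take $g=x^\top(Q-\bar Q)y$ for unit vectors $x,y$. Since $x^\top\mathbb E_{\pi'}[gQ]y=\mathbb E_{\pi'}g^2$, it follows that $\mathbb E_{\pi'}g^2\le\vartheta/2$.

Let $Z$ be spanned by eigenvectors for the $r+1$ largest eigenvalues of $\bar Q$, and let $\lambda$ be the least of these eigenvalues. Every $W$ contains a unit vector $x\in Z$, and this vector satisfies $x^\top(\bar Q-Q)x\ge\lambda$. Hence
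$$\lambda^2\le\mathbb E_{\pi'}\|P_Z(Q-\bar Q)P_Z\|_F^2\le(r+1)^2\vartheta/2=\gamma^2/4.$$

Let $F$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $\bar Q$. For unit $\mu\in F$, we have $\mathbb E_{\pi'}\|Q\mu\|^2\le\lambda\le\gamma/2$. By Markov's inequality, the event $\mathcal A=\{\|P_W\mu\|>\alpha\}$ has $\pi'(\mathcal A)\ge1/2$. The log-sum inequality now gives
$$r/\vartheta\ge\mathrm{KL}(\pi'\|\pi)\ge\tfrac12\ln(1/\pi(\mathcal A))-\ln2,$$
which proves (ii). ∎

### E. The Resulting Clearance

**Theorem 4.** Let $E$ be any of
$$E_1=\frac{n-1}2\ln\frac1{1-\rho^2},\qquad E_2=\frac{20r^3}{(1-\rho)^2},\qquad E_3=\Big(\tfrac12+c_0\sqrt{\rho\ln(1/\rho)}\Big)r\rho^2,$$
where $E_3$ is allowed only if $\rho\le1/10$. Put
$$\bar R=\frac{c_0\,n^6\kappa^3}{(1-\rho)^2}\,e^E\,VT.$$
If $\ell\bar R\le(1-\rho)^2/(180n)^2$, then some admissible controller ensures bounded torque and $\|p(t)\|\le\bar R$ for every plant and all $t\ge0$. In particular, $R_B\le\bar R$.

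*Proof.* Take $\epsilon=(1-\rho)/(90n)$ and $\alpha=\beta+\epsilon=\rho+(1-\rho)/(10n)$. Then
$$1-\beta^2\ge1-\alpha^2\ge(1-\rho^2)\Big(1-\frac1{10n}\Big).$$
We claim that each choice of $E$ admits an elimination rate with
$$\theta^{-1}\le c_0\,n^2\kappa\,\epsilon^{-1}e^E.$$
For $E_1$, use (7). For $E_2$, use Proposition 2, Theorem 3(ii) and $r(r+1)^2\le4r^3$. For $E_3$, we have $\alpha\le1/5$ and can use Proposition 2 with Theorem 3(i). The function $\alpha^2(\frac12+c_0\sqrt{\alpha\ln(1/\alpha)})$ is Lipschitz on $(0,1/5]$ and $r(\alpha-\rho)\le1/10$, so replacing $\alpha$ by $\rho$ costs only a constant factor.

Apply Theorem 2 with $N$ equal to the larger of (6) and $5\kappa/\epsilon$. Since $\ln(3\kappa/\epsilon)\le3\kappa/\epsilon$, we get $5\kappa NVT\le\bar R$. The hypothesis on $\ell$ is exactly $\ell\bar R\le\epsilon^2/4$. ∎

Theorems 1 and 4 immediately give the following.

**Corollary 1.** Let $\ell=0$ and $r\ge1$, and let $R$ denote either $R_H$ or $R_B$.

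(i) Fix $\rho\in(0,1)$. If $r\to\infty$ with $k=o(r)$ and $\ln\kappa=o(r)$, then
$$\frac1r\ln\frac R{VT}\longrightarrow\frac12\ln\frac1{1-\rho^2}.$$

(ii) For $\rho\le1/10$ and all $k$, with absolute implied constants,
$$\ln\frac R{VT}=\Big(\tfrac12+O\big(\sqrt{\rho\ln(1/\rho)}\big)\Big)r\rho^2+O\Big(\ln\frac{n\kappa}\rho\Big).$$

(iii) Suppose $\rho\le1/10$, and $\kappa$ and $1/\rho$ are polynomially bounded in $n$. Then $R/(VT)$ is polynomially bounded in $n$ if and only if
$$V=\Omega\big((D_1+D_3)\sqrt{r/\ln n}\big).$$

**Remark 3.** These bounds cannot be obtained by first identifying $J$ in operator norm. Let $k=n$, and answer every probe by $y=\mu$. By Lemma 1, after fewer than $(1-\beta^2/4)^{-(n-1)/2}$ rounds, some unit $u$ satisfies $|u^\top\mu|\le\beta/2$ for all the probes. Both $I$ and $I-2uu^\top$ are then consistent with the data, and they are at distance two. Proposition 1 nevertheless makes only $O(n)$ mistakes for fixed $\kappa$ and $\beta$.

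**Remark 4.** Unlike Proposition 1, the elimination strategy searches a large net, and we make no claim that it is computationally efficient. The permitted Jacobian variation $\ell$ shrinks as the clearance grows. Assumption 3 is used only along the trajectory, but the controller does not itself avoid kinematic singularities.

## V. Example

Take $n=203$, $\kappa=1$, $\ell=0$ and $\rho=1/2$.

- **Case 1: $k=203$.** By (5), the explicit controller keeps the entire task vector within $4.06\times10^5\,VT$ of its initial value, knowing only $\lambda_2$ about the dynamics.
- **Case 2: $k=3$.** By (2), keeping just one task coordinate on the safe side of a wall requires a clearance of at least $(4/3)^{99}VT/5600>4\times10^8\,VT$, even with known dynamics.

The constants are not optimized. The two cases have the same joints, speed limit and velocity uncertainty, and differ only in redundancy.

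## VI. Conclusion

The Jacobian can be removed from the task space design of [1] when it has known positive singular value bounds and varies slowly enough. For deterministic, speed-limited controllers with sampled task measurements and uncertain velocities, the clearance must then grow exponentially with the redundancy, while it stays polynomial in the number of joints at fixed redundancy. The exponent was determined exactly for $k=o(r)$, and to leading order in small $\rho$ for every $k$. It remains open whether an exponent linear in $r$ suffices for all $\rho<1$ uniformly in $k$, and whether a computationally efficient strategy attains the bounds of Theorem 4.
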